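# Order at the Gain Wall: Three Softmax Layers Retrieve the Latest Exact Match

Claude

*Autonomous unpublished manuscript*

**Abstract**

A softmax head needs about $\ln N$ nats of logit range to retrieve one of $N$ items, and range linear in $N$ to prefer the later of any two identical writes. We show that depth removes the second price, and find the depth at which it does. For exactly matching keys of $O(\log N)$ bits, a causal transformer with three attention layers, polylogarithmic size and logit range $\ln N+10$ returns the latest write on every input. It stays correct when every attention output is perturbed by $1/10$, and at that tolerance its range is optimal up to an additive constant. Two layers cannot do the same. Our lower bounds assume at least $100N$ possible keys and a machine that tolerates errors of size $\varepsilon$ in its attention outputs. They allow arbitrary score functions, positional codes and position-wise maps. When each value follows its key, as in an induction head, two layers with subpolynomial width and $1/\varepsilon$ need range $N^{1/2-o(1)}$, and the exponent is attained. When key and value share a token, the least size of a two-layer machine with bounded error, counting width, range and $1/\varepsilon$, is $\exp(\Theta(\sqrt{\ln N}))$. It follows from the three-layer construction that latest exact match attention and past-time temporal logic run on softmax heads at range $\ln N+10$, with a constant factor in depth.

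## 1 Introduction: order was priced for one head

A store that is written over time must return the most recent value of a key. Variables, memory cells and the induction head (Olsson et al., 2022) all ask for this operation. Bruce (2026) prices it for a single soft router. Retrieval needs a logit range of about $\ln N$, a floor that we call the gain wall, borrowing that paper's term. Order costs far more. A positional term that separates every pair of positions by a fixed ratio needs range linear in $N$, and in mean field no constant margin above the wall orders all pairs (Proposition 11 there). The design rule drawn from this is to leave exact order to a hard mechanism.

The known constant-depth constructions pay that price. The flip-flop transformer of Liu et al. (2023) uses logits of order $N\log N$. Yang et al. (2024) compute induction heads and temporal logic at inverse temperature $N$. The two-layer induction head of Sanford et al. (2024a) also uses a polynomial scale. Brösamle & Eckstein (2026) simulate Turing machines with low-precision softmax, and let the depth grow with the context.

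Depth offers one obvious discount. Each layer can find one digit of the latest write's position, so $L$ layers need range about $N^{1/L}$. The question is whether a network can do better than this. For the induction head, the answer is that two layers cannot and three layers reach the gain wall (Table 1).

| Attention layers | Value follows key (induction head) | Key and value in one token |
|---|---|---|
| 1 | No narrow machine | Range $N^{1\pm o(1)}$ |
| 2 | Range $N^{1/2\pm o(1)}$ | Size $\exp(\Theta(\sqrt{\ln N}))$ |
| 3 or more | Range $\ln N+O(1)$, polylogarithmic size | Range $\ln N+O(1)$, polylogarithmic size |

Table 1: The price of the latest write, with the definitions of Section 2. Ranges in the first two rows are for narrow machines, and the last row is at tolerance $1/10$. All lower bounds allow bounded error. The two-layer construction in the right column is randomized, and the others are correct on every input.

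**Contributions.**

- A three-layer transformer that orders all writes to equal keys within a constant of the gain wall, and the simulations that follow from it (Section 3).
- The exact exponent of the logit range of a narrow two-layer induction head (Section 4).
- Matching bounds, up to the constant in the exponent, on the size of two layers that read key and value from one token with bounded error (Section 5).

Together these make three the least depth at which the task has polylogarithmic size, in either format. To our knowledge, neither the construction nor the two-layer lower bounds were known. Proofs are in Appendix A.

## 2 Soft machines and the latest write

**The task.** There are $N$ writes $(k_j,v_j)$ and a question $q$. Values are bits. Keys are strings of $w=O(\log N)$ bits, with $2^w\ge100N$. The answer is $v_j$ for the largest $j$ with $k_j=q$, or "none". The text has one of two formats:
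$$\text{split: } k_1\ v_1\ k_2\ v_2\ \cdots\ k_N\ v_N\ q,\qquad\qquad\text{joined: } (k_1,v_1)\ \cdots\ (k_N,v_N)\ q .$$
The split format is a case of the induction head task, which asks for the token that followed the latest earlier occurrence of the current token.

**The class.** In a *soft machine*, the state $s_i$ of position $i$ starts as its index and token. A sink with a fixed state sits at position 0. Each layer has $H$ heads. A head in layer $l$ has a logit function $u$ with values in $[0,B_l]$ and a value function $f$ with values in $[-1,1]^W$. At position $i$ it outputs
$$\frac{\sum_{j\le i}e^{u(s_i,s_j)}f(s_j)}{\sum_{j\le i}e^{u(s_i,s_j)}}.$$
A writer then forms the new state from the old state and the $H$ outputs. The logit functions, value functions and writers are arbitrary. We call $B_l$ the *range* of layer $l$.

A machine *solves* an input at *tolerance* $\varepsilon\le1$ if it answers correctly however the head outputs are perturbed, by up to $\varepsilon$ in each coordinate. A randomly drawn machine has *bounded error* if it solves each input with probability at least $2/3$. The *size* of a machine is the largest of $H$, $W$, the ranges, $1/\varepsilon$ and $\ln N$. It is *narrow* if $H$, $W$ and $1/\varepsilon$ are $N^{o(1)}$, whatever its ranges.

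**Transformers.** Our constructions lie in a smaller class. A *transformer* receives tokens and positions in binary. It has dot-product logits and linear values, and its writers, including one before the first layer, are ReLU networks of constant depth. Its size also bounds its number of neurons and the magnitude of its weights.

Tolerance follows from bounded weights. Take a two-layer network with at most $\Gamma$ heads and coordinates. Suppose its logits and values are bounded by $\Gamma$, its logit, value and writer maps are $\Gamma$-Lipschitz, and its output margin is at least $1/\Gamma$. Softmax is Lipschitz from $\ell_\infty$ to $\ell_1$, so after rescaling the values the network has tolerance $\Gamma^{-O(1)}$. Our lower bounds therefore apply to such networks in exact arithmetic too.

## 3 Three layers order every pair at the gain wall

A write cannot tell whether it is the latest, because it cannot see the future. A later position can tell on its behalf.

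**Theorem 1 (Order at the gain wall).**

*(a) In either format, a three-layer transformer with $O(\log N)$ heads per layer, size $\mathrm{poly}(w,\log N)$ and range $\ln N+10$ solves every input at tolerance $1/10$. The same bounds hold, for any $w$, in a more general task. Each of $N$ tokens may carry a question and a write with a key, a priority and a value, all of $w$ bits. Every position must return the earlier write of highest priority whose key equals its question, with ties going to the latest.*

*(b) A soft machine of any depth that solves either format with bounded error at tolerance $\varepsilon$ has a layer of range more than $\ln N-\ln(2/\varepsilon)$.*

For each scale $s$, position $j+2^s$ takes charge of write $j$. In the first layer it copies the write. In the second it tests whether a write within distance $2^s$ supersedes it. In the third, the question reads the writes that passed. At most one passes among the matching writes of age between $2^s$ and $2^{s+1}$, so the question chooses among only $O(\log N)$ candidates, and its writer can do that. No head contains a recency bias. Each one fetches a unique match or tests whether a match exists.

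The closest precedent is in parallel computing. Chlebus et al. (1988) simulate priority writes by common writes in constant time, with a logarithmic factor more processors. Their processors can inspect later competitors, and a causal network must delegate that inspection. Charging the work on a block to the positions after it is an idea from dynamic data structures (Overmars & van Leeuwen, 1981). Part (b) is the dispersion of a bounded softmax (Hahn, 2020; Veličković et al., 2025), restated in our class.

**Corollary 2 (Hard order from soft heads).** *On texts of length at most $N$, with positions given in binary, range $\ln N+10$ and tolerance $1/10$:*

*(a) A head that returns the value of the latest earlier key equal to its query, on keys and values of $w$ bits, is computed exactly by three softmax layers of size $\mathrm{poly}(w,\log N)$.*

*(b) A fixed formula of past-time linear temporal logic with $h$ temporal operators is evaluated at every position by $3h$ layers of polylogarithmic size.*

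The head in (a) is the latest exact match attention of Brösamle (2026), who shows that it simulates word-RAMs with chain of thought. Keeping that network's position-wise maps and tripling its attention layers gives the same simulation with softmax at the gain wall, on runs of at most $N$ tokens. Part (b) lowers the linear logit scale of Yang et al. (2024) to the floor. The cost is polylogarithmic width, whereas their width and parameters do not depend on $N$.

## 4 A two-layer induction head pays the square root

Two layers are the standard depth of an induction head, and one layer of small size does not suffice (Sanford et al., 2024b). With two layers, no narrow machine improves on finding the position one digit at a time.

**Theorem 3 (Two layers, split format).** *Let $N$ be large.*

*(a) A two-layer soft machine with $H,W\le N$ that solves the split format with bounded error at tolerance $\varepsilon$ satisfies*
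$$(B_1+\ln N)(B_2+\ln N)\ \ge\ \frac{c\,\varepsilon^{10}N}{H^5\ln^7N},$$
*for an absolute constant $c>0$.*

*(b) A two-layer transformer with two heads per layer, polylogarithmic width and range $O(\sqrt N\log N)$ solves every input at tolerance $1/10$.*

So narrow machines need range $N^{1/2\pm o(1)}$, and the Lipschitz networks of Section 2 need $\Gamma\ge N^{\Omega(1)}$. The lower bound holds on average over a simple family of texts. Keys and values are uniform, and the question's key recurs at a fixed rate until a uniformly random time.

The obstruction is that stale copies pile up. After one layer, only a few positions know any given value. They chose where to look before they knew its key, so they rarely notice when that key is written again. Their states remain as competitors for the question's attention, and each new write must outweigh them.

## 5 Joining address and cargo lowers the price but does not remove it

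When key and value share a token, a position that finds a write by its key also learns its value. This is enough to make two layers subpolynomial. It is not enough to make them polylogarithmic.

**Theorem 4 (Two layers, joined format).** *There are absolute constants $c,C>0$ such that, for large $N$:*

*(a) A random two-layer transformer of size $\exp(C\sqrt{\ln N})$ and range $\ln N+10$ solves each input of the joined format, at tolerance $1/10$, with probability at least $1-1/N$.*

*(b) Every two-layer soft machine that solves the joined format with bounded error has size at least $\exp(c\sqrt{\ln N})$.*

Both bounds come from one quantity. Arrange the positions as the leaves of a tree of height $r$. Count the writes to the question's key under each ancestor of the latest one, and call this sequence of counts the *profile*. A position can find a write and check it in the same layer if it hashes the text at rates that fit the profile. It must commit to the rates before it reads anything. There are $2^{\Theta(r)}$ profiles to prepare for, and a node has $N^{1/r}$ children to inspect. These costs balance at $r\approx\sqrt{\log N}$.

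The lower bound shows that every machine must guess the profile. A position that watches too many leaves at some height fails to see the latest write. One that watches too few fails to see it superseded.

Subsampling followed by sparse recovery comes from streaming algorithms (Indyk & Woodruff, 2005), and sorting subsets of a tree by their branching numbers is used by Bourgain (2010). Both lower bounds replace attention by samples, as Monte Carlo attention does (Mussmann et al., 2017; Haris, 2025).

## 6 Depth decides the price

For exact keys, the linear price of order is a property of a single layer. From the third layer on, the $\ln N$ range that retrieval already needs pays for order too. A hard mechanism still saves layers and heads, but it is not needed to keep the logits small.

**Limits.** The constructions use equality of keys, and we claim nothing for approximate matches. Their width grows polylogarithmically or faster with $N$, and we do not show that training finds them. The two-layer lower bounds need many possible keys. With few keys, a position can run the second layer's test for every key during the first layer. They also need tolerance. At tolerance of order $N^{-2}$, two layers solve the joined format by counting the writes to a key and looking up the one with the final count.

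**Next questions.** Theorem 4 leaves open the constant in the exponent, and the size of two layers that must solve the joined format on every input. The results also suggest an experiment: with a large vocabulary, capped logits and repeated keys, compare trained induction circuits of two and three layers.

## A Proofs

Throughout, $n\le2N+1$ is the length of the text, and $C$ is an absolute constant that may change between lines.

### A.1 Lookups

**Lemma 5 (A lookup at the gain wall).** *Let each position $j$ publish a set $Y_j$ of at most $m$ strings of $m$ bits, and a payload of at most $m$ bits. Let position $i$ hold a set $Q_i$ of at most $m$ such strings, with $|Y_j\cap Q_i|\le1$ for all $j$. Say that $j$ matches if the intersection is nonempty. One head of range $\ln n+8$ and size $\mathrm{poly}(m,\ln n)$, at tolerance $1/10$, tells position $i$ whether some $j\le i$ matches. If exactly one does, it returns the payload.*

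*Proof.* We use fingerprints modulo primes. Put $\Lambda=\ln n+7$ and $t=\lceil\Lambda m^3\rceil$. Let $\chi(z)$ concatenate the one-hot codes of $z$ modulo the first $t$ primes. Then $\langle\chi(z),\chi(z)\rangle=t$. For $z\ne z'$ the inner product lies in $[0,m]$, since $z-z'$ has at most $m$ prime divisors. The logit
$$\frac{\Lambda}{t}\Big\langle\sum_{z\in Q_i}\chi(z),\ \sum_{z\in Y_j}\chi(z)\Big\rangle$$
therefore lies in $[\Lambda,\Lambda+1]$ for a match and in $[0,1]$ otherwise. A separate coordinate gives the sink the logit $\Lambda-3$.

Give the sink the value 0, and every other position the value 1 followed by its payload. With no match, the mass off the sink is at most $e^{-3}$. With a match, the mass off the matches is at most $e^{-3}+e^{-6}$. After perturbation, each required coordinate is within $1/4$ of the correct bit, and two ReLUs round it exactly. □

A lookup without a payload is a *presence test*. Our lookups with payloads always have at most one match, so the writers receive exact bits. They only copy, compare and add bit strings, select entries from lists, take parities and reduce modulo small primes. These operations have threshold circuits of constant depth and polynomial size, and a threshold gate on integers is a difference of two ReLUs. So the writers below are ReLU networks of constant depth, with size polynomial in the number of bits they handle. Note also that $\ln n+8\le\ln N+10$.

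### A.2 Three layers

*Proof of Theorem 1. Part (a).* We treat the general task, which contains the joined format. The *rank* of write $j$ is the bit string formed by its priority and then $j$. Ranks are distinct. For each $s=0,\dots,\lfloor\log_2n\rfloor$, use one head in each layer.

1. Position $p$ fetches the write at $j=p-2^s$, if there is one.
2. Position $p$ tests whether some write $j'$ with $|j'-j|<2^s$ has the same key and a higher rank. Every such $j'$ precedes $p$. If there is none, $p$ *certifies* $j$ at scale $s$.
3. Position $i$ looks for a position $p\in(i-2^s,i]$ that certifies, at scale $s$, a write whose key is the question of $i$. It fetches that write's rank and value.

The writes considered in step 3 lie in $(i-2^{s+1},i-2^s]$. Any two are less than $2^s$ apart, so of two with the same key, the lower in rank is not certified. Step 3 therefore has at most one match, and it returns only writes before $i$ with the right key.

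Let $j$ be the correct answer for $i$, and choose $s$ with $2^s\le i-j<2^{s+1}$. Then $p=j+2^s$ lies in $(i-2^s,i]$. Every write examined in step 2 precedes $i$, so none with the same key outranks $j$. Thus $j$ is certified and returned. The last writer outputs the returned write of highest rank, or "none" if there is no such write.

It remains to express the steps as lookups. In step 1 each position publishes its index. An interval is a disjoint union of $O(\log n)$ dyadic intervals, and a position lies in $O(\log n)$ dyadic intervals. A rank $z'$ exceeds $z$ exactly when $z'$ begins with $z_1\cdots z_{b-1}1$ for some $b$ with $z_b=0$, and that $b$ is unique. So in step 2, a write publishes all triples made of its key, a dyadic interval containing it and a prefix of its rank. The reader holds all triples made of the fetched key, a piece of the window and one of the prefixes just described. At most one triple is shared. Step 3 uses pairs of a key and a dyadic interval in the same way. Lemma 5 applies with $m=\mathrm{poly}(w,\log N)$.

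In the split format, index each write by the position of its key. Step 1 also fetches the value at $j+1\le p$, and nothing else changes.

*Part (b).* Take two inputs whose last write has key $q$, differing only in its value. Among positions before the question, only the last can have different states. If all ranges are at most $B$, a head of the question gives that position mass at most $e^B/N$. Its output is then within $2e^B/N$ of the average that omits this position. If $2e^B/N\le\varepsilon$, supply that average in both runs, layer after layer. The two answers coincide, so a fixed machine solves at most one of the inputs. This rules out bounded error. □

*Proof of Corollary 2.* Part (a) is the general task with equal priorities. For (b), evaluate one temporal operator at a time, using a single key. For "previously $\varphi$", every position writes the truth value of $\varphi$. For the strict form of "$\varphi$ since $\psi$", the positions that satisfy $\psi\vee\neg\varphi$ write the truth value of $\psi$. In both cases "none" means false. The nonstrict form and the Boolean connectives are computed by the writers. □

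### A.3 Samples, flips and pile-up

The lower bounds share four tools. Assume $H,W\le N$. By averaging, a machine with bounded error yields a fixed machine that solves at least $2/3$ of any given input distribution.

**Samples.** Give each position $j$ an independent standard exponential variable $E_j$, its *clock*, and let it ring at time $E_je^{-u_j}$, where $u_j$ is its logit. The first position to ring has the softmax law. Replace every head output by the mean value of $\lceil C\varepsilon^{-2}\ln N\rceil$ such samples, each with fresh clocks. A position then takes $G=O(H\varepsilon^{-2}\ln N)$ samples per layer. For any fixed input, Hoeffding's inequality and a union bound show that all means are within $\varepsilon$ with probability $1-o(1)$. So the sampled machine is correct with probability at least $2/3-o(1)$.

**Flips.** In our distributions the values are independent fair bits. With probability at least $0.99$, the answer is the value of one designated write. Let $x'$ be the input $x$ with that value flipped. It has the same law as $x$. Run both with the same clocks. Both answers are correct with probability at least $1/3-o(1)$, so for large $N$
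$$\Pr[\text{the answers on }x\text{ and }x'\text{ differ}]\ \ge\ \tfrac14.\tag{1}$$

Each proof assigns to every position a *record* that determines its state after the first layer. Suppose the question has the same record in $x$ and $x'$. Suppose also that in neither run does one of its second-layer samples land on a position whose record differs. Then each sample is the first to ring among the unchanged positions, and the answers agree.

**Marks.** Mark each of $t$ indices independently with probability $\pi$. If $F(c)\ge0$ does not depend on the mark of $c$, then
$$\frac1t\sum_c\mathbb E F(c)=\frac1{\pi t}\,\mathbb E\sum_{c\text{ marked}}F(c).\tag{2}$$

**Lemma 6 (Pile-up).** *Fix a head of range $B$ and the state of its reader. Take inputs $x(1),\dots,x(t)$ and sets of positions $P_1,\dots,P_t$. Suppose each position lies in at most $D$ of the sets, and each position in $P_c$ has the same state in $x(c),\dots,x(t)$. Then the attention masses of $P_c$ in $x(c)$ sum to at most $D(1+B+\ln(Dn))$.*

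*Proof.* For numbers $a_c\ge1$, the inequality $1-y\le-\ln y$ gives
$$\sum_c\frac{a_c}{a_1+\dots+a_c}\le1+\ln\sum_ca_c.\tag{3}$$
Discard the empty sets, and let $a_c$ be the total weight $\sum e^{u_j}$ of $P_c$ in $x(c)$. The normalizer in $x(c)$ is at least $(a_1+\dots+a_c)/D$, and $\sum_ca_c\le Dne^B$. Now apply (3). □

### A.4 Two layers, split format

*Proof of Theorem 3. Part (a).* We may assume $H\varepsilon^{-2}\le N^{1/5}$, since otherwise the claim is trivial. Write $\bar B_l=B_l+\ln N$.

*The input.* Draw background keys, values and $q$ independently and uniformly. Mark each write with probability $\rho$, to be chosen later. Let $x(\theta)$ be the background with the keys of write $\theta$ and of all marked writes before it replaced by $q$. The input is $x(\theta)$ for a uniform $\theta$, and write $\theta$ is the designated one. The background contains $q$ with probability at most $0.01$. A position's record is its token, together with the positions and tokens of its first-layer samples.

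*Few positions know a value.* Fix a position $p$, its background token (or $q$, for the question), and the clocks of one of its samples. Order the possible earlier value tokens $(j,0)$ and $(j,1)$ by the time at which they would ring. Say that $p$ *watches* the first $\lceil4\log_2N\rceil$ distinct indices $j$ in this order, or all of them if there are fewer. A value position also watches its own index. Over all its samples, $p$ watches at most $D=O(G\ln N)$ indices.

The first-listed token of each index is present with probability $1/2$, independently. So a given sample lands on an unwatched value with probability at most $N^{-4}$. With probability $1-o(1)$, then, flipping $v_\theta$ changes only the records of positions that watch $\theta$. The question watches $\theta$ with probability at most $D/N$. Let $P_\theta$ be the set of other positions that watch $\theta$. It is the same set for $x$ and $x'$. By their symmetry,
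$$\Pr[\text{the answers differ}]\le o(1)+2\Pr[\text{a second-layer sample in }x(\theta)\text{ lands in }P_\theta].\tag{4}$$

*They miss later writes.* Treat $\theta$ as marked. Call $p\in P_\theta$ *settled* if its record is the same in $x(\theta)$ and in $x(\theta')$ for every marked $\theta'>\theta$. Condition on $\theta$, the clocks and the token of $p$.

For one sample of $p$, let $a$ be the first to ring among the background keys before $p$, leaving out write $\theta$. If $p$ keeps its token, this sample can change only if $a$ is marked, or if some marked $j\ne\theta$ would ring before $a$ on holding the key $q$. The first event has probability $\rho$. For the second, $q$ is a fresh uniform key. The chance that it beats $a$ from place $j$ is at most the chance that the background key at $j$ is itself $a$. These chances sum to at most one, so the second event also has probability at most $\rho$.

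Finally, $p$ is itself a marked key with probability at most $\rho$. Thus $p$ is unsettled with probability at most $3G\rho$. Since $\mathbb E|P_\theta|\le2D$, some position of $P_\theta$ is unsettled with probability at most $6DG\rho$.

*The question's record rarely changes.* Let $\theta$ run through the marked writes in order. Each step changes one key. A first-layer sample of the question changes only if it lands on that key before or after the step. Let $a_\theta^-$ and $a_\theta^+$ be the weights of the key before and after. The two probabilities are at most
$$\frac{a_\theta^-}{\sum_{j\ge\theta}a_j^-}\qquad\text{and}\qquad\frac{a_\theta^+}{\sum_{j\le\theta}a_j^+},$$
with sums over marked writes. By (3), the marked writes split into at most $CG\bar B_1$ runs in expectation, with the question's record constant on each.

*Pile-up.* In each run, apply Lemma 6 to the settled parts of the sets $P_\theta$, once for each of the $G$ second-layer samples. Their clocks are independent of everything used so far. By (2) and (4),
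$$\Pr[\text{the answers differ}]\le o(1)+12DG\rho+\frac{CG^2D\,\bar B_1\bar B_2}{\rho N}.$$
Take $\rho=1/(100DG)$. Then (1) gives $\bar B_1\bar B_2\ge N/(CG^3D^2)$, which is the claim.

*Part (b).* We use a biased lookup in which each position publishes at most one string $z_j$, and the question publishes none. Take the code $\chi$ of Lemma 5 with $t=4m$ primes. For the sought string $z$, use the logit $8T\langle\chi(z),\chi(z_j)\rangle/t+\beta_j$, where $0\le\beta_j\le T$ and $T\ge\ln n+5$. Matches score $8T+\beta_j$ and other positions at most $3T$. Give the sink the logit $5T$. The range is $9T$.

Cut the writes into blocks of $\lceil\sqrt N\rceil$. In the first layer, each value position fetches its key by Lemma 5. The question looks up $q$ with $\beta_j$ equal to $\ln n+5$ times the block index, and reads the index of the last block containing $q$. In the second layer, value positions publish their key and block. The question looks up its pair with $\beta_j$ equal to five times the offset within the block. Each read has mass below $0.02$ on unwanted positions, so it rounds exactly. In both layers $T=O(\sqrt N\log N)$. □

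**Remark 7 (One layer).** In the split format, the flip reaches a one-layer machine's question with probability at most $D/N+o(1)$. So no narrow machine satisfies (1). In the joined format, give the first $\theta$ writes the key $q$ and the rest another key, with $\theta$ uniform. By (3), the flip reaches the question with probability at most $2G(1+B_1+\ln N)/N$. So narrow machines need $B_1\ge N^{1-o(1)}$. The biased lookup with $\beta_j=5j$ has range $O(N)$.

### A.5 Two layers, joined format: the construction

*Proof of Theorem 4(a).* Put $r=\lceil\sqrt{\log_2N}\rceil$, $\Delta=2^r$ and $R=\Delta^4$. Fix an aligned block of $2^s$ writes. We arrange for the next $2^s$ positions to announce writes of the block. All scales $s$ are handled in parallel.

Write an offset $j$ in the block in base $\Delta$, with digits $d_r(j),\dots,d_1(j)$ from most to least significant. Let $A_i(j)$ be the set of offsets that agree with $j$ in all digits above $i$. Thus $A_0(j)=\{j\}$, $A_r(j)$ is the block, and $A_{i-1}(j)$ is a child of $A_i(j)$.

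*Trials.* Let $M_{r+1}$ be the least power of $\Delta$ that is at least $2^s$. A *profile* is a sequence of powers of $\Delta$ with $1=M_0\le M_1\le\dots\le M_r\le M_{r+1}$. There are at most $4^r$ profiles. Run $\lceil\log_2N\rceil$ independent trials for each.

A trial draws hash functions $h_1,\dots,h_{r+1}$, with $h_i$ uniform modulo $M_i/M_{i-1}$. It also draws subsets $T_1,\dots,T_r$ of the writes, with $T_i$ of rate $\min(1,\Delta^2/M_{i-1})$. These objects are independent of one another, and each is pairwise independent in its arguments. Random affine maps over $\mathbb F_2$ suffice. The write with key $k$ at offset $j$ gets the *label* $\lambda$ given by
$$\lambda_{r+1}=h_{r+1}(k),\qquad\lambda_i=h_i(k,A_i(j))+d_i(j)\pmod{M_i/M_{i-1}}\quad(1\le i\le r).$$

There are $M_{r+1}\le\Delta2^s$ labels. Create one *checker* per label, and place at most $\Delta$ checkers at each position of the next block. List $i$ of checker $\lambda$ consists of the writes in $T_i$ whose label agrees with $\lambda$ above component $i$, and whose component $i$ lies in $\lambda_i+\{0,\dots,\Delta-1\}$.

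A checker stays silent if any of its $r$ lists has more than $R$ members. Otherwise it announces each write $(k,j)$ with its label that passes the following test for every $i$. List $i$ must contain a write with key $k$ in $A_{i-1}(j)$, and none with key $k$ in a later child of $A_i(j)$.

*A trial announces at most one write per key.* The checker's list $i$ contains every write of $T_i$ with key $k$ in $A_{i-1}(j)$ or a later child of $A_i(j)$. So the test says that $A_{i-1}(j)$ is the last child of $A_i(j)$ in which $T_i$ has a write with key $k$. Going down from $i=r$, this determines $j$.

*The latest write is announced.* Let $j$ be the block's last write with key $k$, and let $m_i$ count the writes with key $k$ in $A_i(j)$. Consider the profile in which $M_i$ is the least power of $\Delta$ that is at least $m_i$. Before restricting to $T_i$, each of the following groups contributes at most $\Delta M_{i-1}$ writes, in expectation, to list $i$ of the checker of $j$.

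- *Other keys.* There are at most $M_{r+1}$ such writes. Each qualifies with probability at most $(M_i/M_{r+1})(\Delta M_{i-1}/M_i)$.
- *Key $k$ in $A_l(j)\setminus A_{l-1}(j)$, for one $l>i$.* If $M_l>M_{l-1}$, the modulus of component $l$ is at least $\Delta$, so that component differs and none qualifies. Otherwise there are at most $M_{l-1}$ such writes. Each qualifies with probability at most $(M_i/M_{l-1})(\Delta M_{i-1}/M_i)$.
- *Key $k$ in $A_i(j)$.* If $M_i\le\Delta M_{i-1}$, the bound is immediate. Otherwise the modulus is at least $\Delta^2$, which excludes the earlier children. The later children have no write with key $k$, so only $m_{i-1}$ writes qualify.

List $i$ thus has expected size at most $(r+1)\Delta^3$, and it exceeds $R$ with probability at most $(r+1)/\Delta$. Also $m_{i-1}>M_{i-1}/\Delta$. So by Chebyshev's inequality, $T_i$ misses all these $m_{i-1}$ writes with probability at most $1/\Delta$. A trial announces $j$ with probability at least $1-r(r+2)/\Delta\ge1/2$. Some trial announces it with probability at least $1-1/N$.

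*The first layer reads the lists.* Describe a write by the bits of its position, key and value. For each of the first $R^2\lceil\log_2N\rceil$ primes, each residue, each bit index and each bit value, run a presence test. It asks whether the list has a member whose position has that residue and whose description has that bit value. For this head, an eligible write publishes its block and its label components from $i$ upward, and the checker holds at most $\Delta$ strings.

If, for some prime, no residue shows both values of any bit, then the tests reveal the whole list. Such a prime exists whenever the list has at most $R$ members, since a difference of two positions has at most $\log_2N$ prime divisors. So the checker either learns its list or learns that it is too long.

*The second layer reads the announcements.* Let the true answer be at distance $a\ge1$ from the question. Choose $s$ with $2^{s+1}-1\le a<2^{s+2}-1$. The checkers of the answer's block of length $2^s$ all lie at or before the question. For each $s$, the question consults the $O(1)$ blocks that meet the last $2^{s+2}$ positions and whose checkers lie at or before it. For each such block and each trial, presence tests read the announcement with key $q$ bit by bit, if there is one. Every announcement is a real write, so the latest one read is correct whenever the true answer is announced.

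There are $2^{O(r)}$ heads, each a lookup with $m=2^{O(r)}$. Lemma 5 gives the stated size and range. □

### A.6 Two layers, joined format: the lower bound

*Proof of Theorem 4(b).* Let $\Gamma$ be the size of the machine, and write poly for any quantity at most $\Gamma^C$. Put
$$r=\lfloor\sqrt{\log_2N}/5\rfloor,\qquad X=2^{6r},\qquad K=X^2,\qquad\Delta=\lfloor(N/2)^{1/r}\rfloor.$$
Then $\Delta\ge K^2$ and $N/4\le\Delta^r\le N/2$. We assume $\Gamma\le2^{cr}$ for a small constant $c$, and contradict (1).

*The input.* Take the ordered $\Delta$-ary tree of height $r$. Leaf $a\in\{1,\dots,\Delta^r\}$ sits at position $2a-1$ or $2a$, by a fair coin, and we identify it with that position. The other writes form the *reserve*. The coins, uniform background keys, uniform values and a uniform $q$ make up the *environment*.

Independently, draw rates $\pi_1,\dots,\pi_r$ uniformly from $\{1,1/K\}$, and put $\pi_{\le i}=\pi_1\cdots\pi_i$. Each node of height $i\ge1$ marks each child with probability $\pi_i$ and picks a uniform *cutoff* child. It keeps the cutoff child and the marked children before it. Let $T(A)$ be the set of leaves reached from a node $A$ through kept children, and put $S=T(\text{root})$. The input is the background with the keys on $S$ replaced by $q$.

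The designated write is the last leaf $j$ of $S$. It is reached by following cutoffs, so it is uniform and independent of the rates. Let $A_i$ be its ancestor of height $i$.

Child number $d\in\{0,\dots,\Delta-1\}$ of a node of height $i$ is kept with probability $1/\Delta+\pi_i(\Delta-1-d)/\Delta$. This lies between $\pi_i(1-d/\Delta)$ and $2\pi_i$. For a leaf $a$, let $\phi(a)$ be the product of $1-d/\Delta$ over its $r$ digits. If $a$ lies under a node $A$ of height $i$, then given the rates,
$$\phi(a)\,\pi_{\le i}\ \le\ \Pr[a\in T(A)]\ \le\ 2^r\pi_{\le i}.\tag{5}$$
Since $\mathbb E\,\phi(j)^{-1/2}\le2^r$, we have $\phi(j)\ge2^{-4r}$ except with probability $2^{-r}$.

*Step 1: the first layer is a set of probes.* Put $\lambda=10\ln N$ and $R=\lceil100\lambda\rceil$. Fix a position $p>1$, its token, and the clocks of one of its first-layer samples. For an integer $\tau$, consider the possible tokens at positions $1,\dots,p-1$ that would ring by time $e^{-\tau}$. The *probe* $U_\tau$ is the set of pairs (position, key) that do so for at least one value. Its *members* are the writes of the input that lie in it.

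The earlier writes have total weight $Z\in[1,Ne^{B_1}]$. So one of $O(B_1+\ln N)$ fixed values of $\tau$ satisfies $\lambda\le Ze^{-\tau}<e\lambda$. For that $\tau$, between 1 and $20\lambda$ writes ring in time, except with probability $2e^{-\lambda}$. The values are uniform, so given the clocks and keys, each member of a probe rings in time with probability at least $1/2$, independently. Hence the chance that a given probe has $R$ or more members, with at most $20\lambda$ ringing in time, is at most $e^{-\lambda}$. With probability $1-o(1)$, then, every sample is determined by a probe that has fewer than $R$ members, one of which rings in time. The ringing times of $p$ and of the sink are known to $p$.

Define the record of $p$ to be its token and the $R$ earliest members of each of its probes, with their values. Compute its samples from the record, using the sink when they are not determined. This changes the success probability by $o(1)$.

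The *measure* of a probe is its expected number of members under uniform keys. Cut each probe off after the first position at which its measure reaches $8R$. If a probe is cut, its number of reserve members before the cut is a sum of independent Bernoulli variables with mean at least $4R$. It is below $R$ with probability at most $e^{-R}$. A union bound covers all positions, the four tokens each can hold (its background key or $q$, with either value), and their probes. So cutting changes no record, with probability $1-o(1)$. From now on, each position has poly probes, each of measure at most $8R+1$, and (1) still holds.

Say that $p$ *shows* $j$ if $p=j$ or $j$ appears in the record of $p$. Membership ignores values, so the flip changes only the records of positions that show $j$. Therefore
$$\Pr[\text{the answers differ}]\le\Pr[\text{the question shows }j]+2\Pr[\text{a second-layer sample lands on a write that shows }j].\tag{6}$$

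*Step 2: a position that shows $j$ is blind at some height.* For $p\le N$, take the probes of $p$ under its background token. Let $V_p$ be the set of leaves $a$ such that $a=p$, or one of these probes contains $a$ paired with $q$ or with the background key of $a$. The sets $V_p$ depend only on the environment and the clocks. Since $q$ and the earlier keys are uniform and independent of the token of $p$, we have $\mathbb E|V_p|\le\text{poly}$. So
$$\mathbb E\,\#\{p:j\in V_p\}=\Delta^{-r}\sum_p\mathbb E|V_p|\le\text{poly}.\tag{7}$$
A position $p>j$ holds its background token, and shows $j$ only if $j\in V_p$.

Call a node $A$ of height $i\ge1$ *crowded* for $p$ if $|V_p\cap A|\,\pi_{\le i}\ge X$, and *sparse* if $|V_p\cap A|\,\pi_{\le i}\le1/X$. We bound three events.

(i) *Some $p$ with $j\in V_p$ has no crowded and no sparse $A_i$.* Each $\pi_{\le i}$ is a power of $1/K$, and $K=X^2$. Given $V_p$ and $j$, the event therefore determines every $\pi_{\le i}$, and so all $r$ rates. By (7), its probability is at most $2^{-r}\,\text{poly}$.

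(ii) *Some $p>j$ shows $j$ and has a crowded $A_i$.* Fix the environment, the clocks and the rates. Take a probe $U$ of $p$ and a crowded node $A$ of height $i$. Let $U_A$ be the set of leaves $a\in A$ with $(a,q)\in U$. For $a\in U_A$, let $\psi(a)$ be the probability, given $j=a$, that $a$ is among the first $R$ leaves of $U_A\cap S$. This event is necessary for $U$ to show $a$.

Given $j=a$, the set $S\cap A$ consists of $a$ and the sets $T(A')$, over the marked children $A'$ to the left of the path from $A$ to $a$. The set $T(A)\cap[1,a]$ has the same law given $a\in T(A)$, because neither conditioning involves those children. At most $R$ leaves are among the first $R$ of $U_A\cap T(A)$, so
$$\sum_{a\in U_A}\Pr[a\in T(A)]\,\psi(a)\le R.$$
By (5), the leaves with $\phi(a)\ge2^{-4r}$ have total $\psi$ at most
$$\frac{2^{4r}R}{\pi_{\le i}}\le\frac{2^{4r}R}{X}\,|V_p\cap A|.$$
Multiply by $\Pr[j=a]=\Delta^{-r}$, sum over $A$, $i$, $U$ and $p$, and use (7). The event has probability at most $2^{-r}+r2^{4r}\,\text{poly}/X$.

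(iii) *Some $p$ with $j\in V_p$ has a sparse $A_i$, and $V_p$ meets $T(A')$ for a marked child $A'$ of $A_i$ after the cutoff.* Given $j$, those marks and subtrees are still unconditioned. By (5), the chance for one $p$ and one $i$ is at most $|V_p\cap A_i|\,2^r\pi_{\le i}\le2^r/X$. By (7), the event has probability at most $r2^r\,\text{poly}/X$.

All three probabilities are $o(1)$ if $c$ is small enough.

Fix a height $i$, and let $x(e)$ be the input obtained by moving the cutoff of $A_i$ to child $e$. Call a position *settled at height $i$* in $x(e)$ if, with $e$ treated as marked, its record is the same in $x(e')$ for every marked $e'>e$. Position $j$ is settled at every height, by causality. Outside the three events, any other write $p$ that shows $j$ has a sparse $A_i$ at which the added leaves all miss $V_p$. Its token and the members of its probes then stay the same. So, with probability $1-o(1)$, every write that shows $j$ is settled at some height.

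*Step 3: blind positions pile up.* Fix $i$, condition on everything except the cutoff of $A_i$ and the second-layer clocks, and let $e$ run through the marked children in order. Each step changes keys only inside child $e$.

Consider one probe of the question. Its $R$ earliest members change only if a new member enters them or a background member is removed. A member that enters stays, because later steps affect only later positions. So the first case occurs at most $R$ times. The second occurs at most once per background member, and there are at most $8R+1$ of those in expectation. The marked children thus split into poly runs in expectation, with the question's record constant on each. For the same reason, each probe shows the last leaf of $x(e)$ for at most $R$ marked children $e$. By (2), and since $\pi_i\Delta\ge K$, the question shows $j$ with probability at most $\text{poly}/K$.

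Let $P_e$ be the set of writes that show the last leaf of $x(e)$ and are settled at height $i$. A settled record stays fixed and shows at most poly leaves, so each position lies in at most poly of these sets. Apply Lemma 6 in each run and to each second-layer sample, and then (2). The probability that some sample lands on a write that shows $j$ and is settled at height $i$ is at most $\text{poly}/K$.

Summing over the $r$ heights, the right side of (6) is $o(1)$. This contradicts (1). Hence $\Gamma>2^{cr}$, which is the claim. □
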